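# A SHARP ACCURACY THRESHOLD FOR BLOCK SUCCESSIVE CONVEX APPROXIMATION WITH UNEQUAL PROXIMAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block successive convex approximation methods give each of $B$ blocks its own proximal weight $\tau_i$. We ask what it costs to make every block stationary to accuracy $\varepsilon$ relative to its own weight, and whether this cost must depend on the spread $\kappa=\max_i\tau_i/\min_i\tau_i$. For blocks of unit radius, the answer changes abruptly at $\varepsilon=1/2$. For every fixed $\varepsilon>1/2$, a stochastic block method succeeds in $O(B^2)$ iterations, whatever the weights. For every fixed $\varepsilon<1/2$ and $\alpha>0$, any randomized method with local access to the objective needs $\kappa^{1-\alpha}$ rounds of queries, already with $B=O(\log^3\kappa)$ scalar blocks. Below the threshold, the linear dependence on $\kappa$ of plain proximal gradient descent is therefore essentially optimal, and constant accuracy takes $2^{\Omega(B^{1/3})}$ queries.

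***Index Terms***— Non-convex optimization, block methods, successive convex approximation, oracle complexity

## 1. INTRODUCTION

Large estimation problems are commonly solved by splitting the parameter into blocks whose curvatures and ranges may differ widely. Write $\mathbf x=[\mathbf x_1;\dots;\mathbf x_B]$ and consider

$$\min_{\mathbf x\in\mathcal X_1\times\dots\times\mathcal X_B}V(\mathbf x):=F(\mathbf x)+\sum_{i=1}^B g_i(\mathbf x_i),\tag{1}$$

where $F(\mathbf x)=\mathbb E[f(\mathbf x,\boldsymbol\theta)]$ is smooth and non-convex and each $g_i$ is convex. We rescale the blocks so that each $\mathcal X_i$ lies in a unit ball. Successive convex approximation (SCA) methods [1, 2] accommodate differences among blocks through weights $\tau_i$. With a linear surrogate and an exact gradient, block $i$ computes

$$\hat{\mathbf x}_i=\operatorname*{argmin}_{\mathbf u\in\mathcal X_i}\Big\{\nabla_iF(\mathbf x)^T\mathbf u+g_i(\mathbf u)+\frac{\tau_i}{2}\|\mathbf u-\mathbf x_i\|^2\Big\}.\tag{2}$$

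Let $\bar g_i$ be $g_i$ plus the indicator of $\mathcal X_i$. We call $\mathbf x$ **$\varepsilon$-stationary** if

$$\operatorname{dist}\big(\mathbf 0,\nabla_iF(\mathbf x)+\partial\bar g_i(\mathbf x_i)\big)\le\varepsilon\tau_i\qquad\text{for all } i.\tag{3}$$

Since proximal maps are nonexpansive, (3) implies $\|\hat{\mathbf x}_i-\mathbf x_i\|\le\varepsilon$ for all $i$.

Our question comes from the doubly stochastic SCA method (DSSC) of Mokhtari, Koppel, Scutari and Ribeiro [1]. Their decrement lemmas credit each step with a decrease proportional to $\tau\|\hat{\mathbf x}-\mathbf x\|^2$, where $\tau=\max_i\tau_i$. The usual argument gives $\min_i\tau_i$ instead. The difference is immaterial for their asymptotic theorem, but it is a factor $\kappa=\max_i\tau_i/\min_i\tau_i$ in an iteration count. *Can any method reach (3) without paying for $\kappa$?*

Three lines of work bear on this question: (a) lower bounds for stationary points; (b) lower bounds for problems without an objective to decrease; and (c) approximate equilibria of discrete potential games.

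In (a), the known query bounds [3–6] and completeness results [7–9] use one tolerance for all coordinates. Such bounds become exponential only when this tolerance is exponentially small relative to the curvature, since gradient descent is efficient otherwise. In (b), exponential query bounds at coarse accuracy are known for Brouwer fixed points [10] and min-max problems [11], but they do not apply to minimization. In (c), multiplicative approximation of pure equilibria is PLS-hard in general [12]. For structured games, constant factors are achieved by processing the players in order of scale [13, 14]. To our knowledge, none of these works gives either a weight-independent guarantee or a constant-accuracy lower bound for (3).

In this paper we prove both, and the two meet at $\varepsilon=1/2$. We develop a block SCA method that visits the blocks in order of weight (Section 2). For $\varepsilon>1/2$, its iteration and sample complexities are independent of $\kappa$ (Section 3). For $\varepsilon<1/2$, we show that a nearly linear dependence on $\kappa$ is unavoidable, even in dimension polylogarithmic in $\kappa$ (Section 4). Section 5 lists what remains open.

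## 2. ALGORITHM DEVELOPMENT

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_B$. Define $\|\mathbf x\|_\tau^2=\sum_i\tau_i\|\mathbf x_i\|^2$, and let $\|\cdot\|_{\tau,*}$ be the dual norm. The weights are tied to the problem as follows.

**Assumption 1.** *Each $\mathcal X_i$ is convex, compact and contained in a known Euclidean ball of radius one. Each $g_i$ is convex and continuous on $\mathcal X_i$. For some $\Gamma\ge1$ and all $\mathbf x,\mathbf y\in\mathcal X$,*

*(a) $F(\mathbf y)\ge F(\mathbf x)+\nabla F(\mathbf x)^T(\mathbf y-\mathbf x)-\frac12\|\mathbf y-\mathbf x\|_\tau^2$;*

*(b) $\|\nabla F(\mathbf y)-\nabla F(\mathbf x)\|_{\tau,*}\le\Gamma\|\mathbf y-\mathbf x\|_\tau$.*

When $\Gamma=1$, (b) implies (a). An example is the non-convex lasso of [1], whose smooth part is a least-squares loss minus $c\|\mathbf x\|^2$, with bounds $|x_i|\le b_i$. After rescaling, (a) holds with $\tau_i=2cb_i^2$. In the original units, (3) asks that coordinate $i$ violate its optimality condition by at most $2\varepsilon cb_i$.

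In Sections 2 and 3 we center the balls at the origin and use the variables $\mathbf z_i=R_i\mathbf x_i$, where $R_i=\sqrt{\tau_i}$. We keep the names of all functions. Then $\|\mathbf z_i\|\le R_i$, Assumption 1(a)–(b) holds in the Euclidean norm, and (3) becomes

$$\operatorname{dist}\big(\mathbf 0,\nabla_iF(\mathbf z)+\partial\bar g_i(\mathbf z_i)\big)\le\varepsilon R_i\qquad\text{for all }i.\tag{4}$$

### 2.1. Banded successive convex approximation

The difficulty is that light blocks can set heavier ones in motion, after which all lighter blocks must be solved again. We prevent this by working on two adjacent scales at a time. This schedule is borrowed from [13, 14]. The constant $1/2$ comes from the two penalties introduced below.

Fix $\delta\in(0,1]$ and the target $\varepsilon=\frac12+\delta$. Define

$$\Lambda=\frac{224\,\Gamma^2\sqrt B}{\delta^2},\qquad \varrho_k=\Lambda^{1-k}\max_iR_i,\qquad \nu_k=\frac{\delta\varrho_{k+1}}{16},$$

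and the bands $\mathcal B_k=\{i:\varrho_{k+1}<R_i\le\varrho_k\}$. Note that $\mathcal B_0$ is empty.

Phase $k$ starts at a point $\mathbf z^{k-1}$ and changes only the active blocks $\mathcal A=\mathcal B_{k-1}\cup\mathcal B_k$. It adds to $V$ the penalty $P=\sum_{i\in\mathcal A}P_i$, where

$$P_i(\mathbf u)=\begin{cases}\frac14\|\mathbf u\|^2,& i\in\mathcal B_k,\\[2pt] \frac{1+\delta}{2}R_i\|\mathbf u-\mathbf z_i^{k-1}\|,& i\in\mathcal B_{k-1}.\end{cases}\tag{5}$$

Thus a block is first pulled toward its center, and in the next phase it is held where it stopped.

At the current point $\mathbf z$, each active block averages $L$ fresh sample gradients to obtain an estimate $\mathbf d_i$ of $\nabla_iF(\mathbf z)$. The active blocks then solve, in parallel,

$$\hat{\mathbf z}_i=\operatorname*{argmin}_{\mathbf u}\big\{\mathbf d_i^T\mathbf u+\bar g_i(\mathbf u)+P_i(\mathbf u)+\Gamma\|\mathbf u-\mathbf z_i\|^2\big\}.\tag{6}$$

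---

**Algorithm 1** Banded SCA

1. **Require:** a feasible point $\mathbf z^0$.
2. **for** each $k$ with $\mathcal B_k\neq\emptyset$, in increasing order, **do**
3. &emsp;Estimate $\mathbf d_i$ at $\mathbf z^{k-1}$ for $i\in\mathcal B_k$.
4. &emsp;Obtain $\mathbf y$ from $\mathbf z^{k-1}$ by replacing each block $i\in\mathcal B_k$ with a minimizer of $\mathbf d_i^T\mathbf u+\bar g_i(\mathbf u)$.
5. &emsp;Starting at $\mathbf y$, take steps (6) until one has length at most $\nu_k/\Gamma$.
6. &emsp;Let $\mathbf z^k$ be the endpoint of that step.
7. **end for**, and return the last point.

---

For an empty band we put $\mathbf z^k=\mathbf z^{k-1}$. At most $B$ phases are executed. Step 4 removes the possibly large decrease available to the new band before the heavier band is allowed to move.

## 3. CONVERGENCE ANALYSIS

We show that Algorithm 1 reaches (4) at a cost independent of the weights. The sampling noise of each block is measured on that block's scale.

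**Assumption 2.** *Samples are independent and the sample gradients are unbiased. In the original variables, $\mathbb E\|\nabla_if(\mathbf x,\boldsymbol\theta)-\nabla_iF(\mathbf x)\|^2\le\sigma^2\tau_i^2$.*

In the variables $\mathbf z$ this bound is $\sigma^2R_i^2$. Call an estimate in phase $k$ *accurate* if its error, stacked over the blocks concerned, has norm at most $\nu_k$. The first lemma is the standard analysis of one proximal step.

**Lemma 1.** *Let the $P_i$ be finite convex functions. Suppose that $\|\mathbf d-\nabla_{\mathcal A}F(\mathbf z)\|\le\nu$, and let $\zeta=\|\hat{\mathbf z}-\mathbf z\|$. Then*

$$(V+P)(\hat{\mathbf z})\le(V+P)(\mathbf z)+\nu\zeta-\tfrac32\Gamma\zeta^2.$$

*Moreover, for $i\in\mathcal A$, the set $\nabla_iF(\hat{\mathbf z})+\partial\bar g_i(\hat{\mathbf z}_i)+\partial P_i(\hat{\mathbf z}_i)$ has an element of norm at most $\nu+3\Gamma\zeta$.*

*Proof.* By optimality in (6), $-\mathbf d_i-2\Gamma(\hat{\mathbf z}_i-\mathbf z_i)$ is a subgradient of $\bar g_i+P_i$ at $\hat{\mathbf z}_i$. Adding the subgradient inequalities to $F(\hat{\mathbf z})\le F(\mathbf z)+\nabla F(\mathbf z)^T(\hat{\mathbf z}-\mathbf z)+\frac\Gamma2\zeta^2$ gives the first claim. Adding $\nabla_iF(\hat{\mathbf z})$ to the same subgradient gives the second. ∎

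Suppose the estimates are accurate. Then every step of Step 5 but the last decreases $V+P$ by at least $\nu_k^2/(2\Gamma)$, and the last increases it by at most $\nu_k^2$. At the end of the phase, for $i\in\mathcal A$,

$$\operatorname{dist}\big(\mathbf 0,\nabla_iF(\mathbf z^k)+\partial\bar g_i(\mathbf z_i^k)+\partial P_i(\mathbf z_i^k)\big)\le4\nu_k\le\frac{\delta R_i}{4}.\tag{7}$$

The next lemma shows that all motion in phase $k$ takes place on the scale of the lighter band.

**Lemma 2.** *Let Assumption 1 hold, let the estimates be accurate, and put $D=\sqrt{|\mathcal B_k|}\,\varrho_k$. Then phase $k$ uses at most $2+2\cdot10^4\,\Gamma^3\Lambda^2|\mathcal B_k|/\delta^3$ estimates, and*

$$\|\mathbf z^k-\mathbf z^{k-1}\|\le 28\,\Gamma D/\delta.\tag{8}$$

*Proof.* For $i\in\mathcal B_{k-1}$ we have $\mathbf y_i=\mathbf z_i^{k-1}$. By (7) for phase $k-1$, there is $\mathbf v_i\in\partial\bar g_i(\mathbf y_i)$ with

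$$\nabla_iF(\mathbf z^{k-1})+\mathbf v_i=-\tfrac12\mathbf y_i+\mathbf b_i,\qquad\|\mathbf b_i\|\le\delta R_i/4.$$

For $i\in\mathcal B_k$, Step 4 gives $-\mathbf d_i\in\partial\bar g_i(\mathbf y_i)$. Also, $\|\nabla F(\mathbf y)-\nabla F(\mathbf z^{k-1})\|\le2\Gamma D$.

Let $\mathbf z=\mathbf y+\boldsymbol\Delta$ be feasible, with $\boldsymbol\Delta$ supported on $\mathcal A$. These subgradients and Assumption 1(a) yield

$$V(\mathbf z)-V(\mathbf y)\ge\sum_{i\in\mathcal B_{k-1}}\big(\mathbf b_i-\tfrac12\mathbf y_i\big)^T\boldsymbol\Delta_i-\tfrac12\|\boldsymbol\Delta\|^2-(2\Gamma D+\nu_k)\|\boldsymbol\Delta\|.$$

The last term is at least $-3\Gamma D\|\boldsymbol\Delta\|$. We add $P(\mathbf z)-P(\mathbf y)$ and bound the other terms block by block. For $i\in\mathcal B_{k-1}$,

$$-\tfrac12\mathbf y_i^T\boldsymbol\Delta_i-\tfrac12\|\boldsymbol\Delta_i\|^2=-\tfrac12\mathbf z_i^T\boldsymbol\Delta_i\ge-\tfrac12R_i\|\boldsymbol\Delta_i\|.\tag{9}$$

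Including $\mathbf b_i$ and the penalty, such a block contributes at least $\frac\delta4R_i\|\boldsymbol\Delta_i\|$. This is at least $\frac\delta8\|\boldsymbol\Delta_i\|^2$, because $\|\boldsymbol\Delta_i\|\le2R_i$.

A block in $\mathcal B_k$ contributes at least $-\frac12\|\boldsymbol\Delta_i\|^2-\frac14R_i^2\ge\frac\delta8\|\boldsymbol\Delta_i\|^2-3R_i^2$. Hence

$$\begin{aligned}(V+P)(\mathbf z)-(V+P)(\mathbf y)&\ge\frac\delta8\|\boldsymbol\Delta\|^2-3\Gamma D\|\boldsymbol\Delta\|-3D^2\\&\ge\frac{\delta}{16}\|\boldsymbol\Delta\|^2-\frac{39\Gamma^2D^2}{\delta}.\end{aligned}\tag{10}$$

The total decrease is therefore at most $39\Gamma^2D^2/\delta$. Dividing by $\nu_k^2/(2\Gamma)$ bounds the number of steps.

At $\mathbf z=\mathbf z^k$, the left side of (10) is at most $\nu_k^2\le D^2$, so $\|\mathbf z^k-\mathbf y\|\le26\Gamma D/\delta$. Adding $\|\mathbf y-\mathbf z^{k-1}\|\le2D$ proves (8). ∎

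By Lemma 2, later phases barely disturb the blocks that are already finished.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\beta\in(0,1)$, and put*

$$N=\big\lceil 2B+2\cdot10^4\,\Gamma^3\Lambda^2B/\delta^3\big\rceil=O(\Gamma^7B^2/\delta^7).$$

*Take a mini-batch size $L\ge\max\{1,\,256\sigma^2B\Lambda^4N/(\delta^2\beta)\}$. With probability at least $1-\beta$, Algorithm 1 returns a $(\frac12+\delta)$-stationary point after at most $N$ gradient estimates. Neither $N$ nor $L$ depends on the weights.*

*Proof.* Conditionally on the past, an estimate in phase $k$ has mean squared error at most $\sigma^2B\varrho_{k-1}^2/L$. By Markov's inequality, it is inaccurate with probability at most $\beta/N$. So the first $N$ estimates are accurate with probability at least $1-\beta$. On this event Lemma 2 shows that no further estimates are used.

Let $i\in\mathcal B_j$. At $\mathbf z^{j+1}$, the distance in (4) is at most $(\frac12+\frac{3\delta}4)R_i$. This follows from (5) and (7) for phase $j+1$, or for phase $j$ if $\mathcal B_{j+1}$ is empty. Block $i$ never moves again. By (8), its gradient subsequently changes by at most

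$$\sum_{k\ge j+2}\frac{28\Gamma^2\sqrt B\,\varrho_k}{\delta}\le\frac{56\Gamma^2\sqrt B}{\delta\Lambda}\,\varrho_{j+1}\le\frac{\delta R_i}{4}.$$

This proves (4) with $\varepsilon=\frac12+\delta$. ∎

For comparison, we record the standard bound for the plain method, which holds at every accuracy.

**Proposition 1.** *Under Assumption 1, an $\varepsilon$-stationary point can be found with at most $2+36\Gamma^2B\kappa/\varepsilon^2$ exact gradients.*

*Proof.* Apply Step 4 to all blocks. The resulting $\mathbf y$ has a subgradient of $V$ of norm at most $2\Gamma\sqrt B\max_iR_i$. Assumption 1(a) then gives $V(\mathbf y)-\min V\le6\Gamma B\max_iR_i^2$.

Run (6) on all blocks with $P=0$ until a step has length at most $\varepsilon\min_iR_i/(3\Gamma)$. By Lemma 1, its endpoint satisfies (4), and each earlier step decreases $V$ by at least $\varepsilon^2\min_iR_i^2/(6\Gamma)$. ∎

## 4. LOWER BOUND ANALYSIS

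We now show that the factor $\kappa$ in Proposition 1 is essentially necessary as soon as $\varepsilon<1/2$. We return to the original variables and take $\mathcal X_i=[0,2]$, $g_i=0$, $\Gamma=1$ and no noise.

A *local algorithm* knows the weights and may be randomized. In each round it submits up to $\kappa$ points of $\mathcal X$ and receives the germ of $F$ at each of them. This includes the value and all derivatives that exist.

The hard function implements a counter whose significant digits are stored in heavy blocks. Each increment requires a random key, which the previous increment reveals. A carry starts in the lightest blocks and travels up a chain of slowly increasing weights. A tolerance below $1/2$ is too small to stop it.

Geometrically weighted gadgets and counters are familiar from local search [15, 16], and the hiding argument follows [3, 17]. The additional ingredient here is a chain that transmits the carry within the exact curvature bound $\Gamma=1$.

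### 4.1. Construction

Choose $\eta\le1/20$ with $1/\eta$ an integer and $\varepsilon<\frac12-7\eta$. Let $m,n,s$ be positive integers. Let $\ell$ be the least integer such that

$$M:=(1+\eta)^\ell\ge10^6m/\eta^3.\tag{11}$$

**Variables.** There is a *register* $(j,r)$ for each level $1\le j\le n$ and each $1\le r\le m$. It consists of *stages* $\mathbf x_{j,r,k}\in[0,2]^{s/\eta}$ for $0\le k\le k_j:=(n+1-j)\ell$.

Every coordinate of stage $k$ is a block of weight $w_k=(1+\eta)^k$. The top weight of level $j$ is $W_j=M^{n+1-j}$, and we set $W_{n+1}=1$. Thus

$$\kappa=M^n,\qquad B\le nm(n\ell+1)s/\eta.\tag{12}$$

**Tasks.** Let $T=(m+1)^n-1$. For a word $\omega$ over $\{0,\dots,m\}$ of length at most $n$, let $[\omega]$ be the integer whose $n$ digits in base $m+1$ are $\omega$ followed by zeros. Let $\langle t\rangle$ be the $n$-digit word of $t$.

Each *task* $t\in\{1,\dots,T\}$ has a unique form $t=[\omega r]$ with $r\ge1$. Its *context* is $\omega(t)=\omega$, and its register is $(j,r)$ with $j=|\omega|+1$. Observe that $\langle t-1\rangle$ begins with $\omega$ followed by the digit $r-1$.

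**Keys.** Divide the $s/\eta$ positions of a stage into $s$ equal groups. The *key* $S_t$ contains one uniformly random position from each group, independently over groups and tasks. Put $\mathbf u_t=\mathbf 1_{S_t}-\eta\mathbf 1$, so that $\|\mathbf u_t\|^2\le s$. For the register $(j,r)$ of task $t$, define

$$a_{t,k}=\mathbf u_t^T\mathbf x_{j,r,k}/s,\qquad A_t=a_{t,k_j}.$$

The statistic $a_{t,k}$ is $1-\eta$ times the difference between the mean of the stage on $S_t$ and its mean off $S_t$. In particular, $|a_{t,k}|\le2$.

**Selectors.** Let $\phi(v)=(1-5v)_+^2$. For a word $\omega$, define $\chi_\omega=\phi(U_\omega)$, where

$$U_\omega=\sum_{i=1}^{|\omega|}\Big(\mathbb 1_{\{\omega_i>0\}}\big(\tfrac32-A_{[\omega_1\dots\omega_i]}\big)_+^2+\sum_{r=\omega_i+1}^{m}\big(A_{[\omega_1\dots\omega_{i-1}r]}-\tfrac12\big)_+^2\Big).$$

Thus $U_\omega=0$ says that, at each level $i\le|\omega|$, register $\omega_i$ is the last one switched on. For the empty word, $\chi_\omega=1$.

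Suppose two words first differ at a position that both contain. Then one statistic $A$ contributes $(A-\frac12)_+^2$ to one of their sums and $(\frac32-A)_+^2$ to the other. One of these terms is at least $\frac14>\frac15$. This gives the following separation property.

> **(S)** If two words differ at a common position, then near any point at least one of their selectors vanishes identically.

**Chains.** Let $q(v)=(|v|-\eta)_+^2$ and $\psi(a,b)=\frac14[q(a-b)-q(a+b)]$. This function approximates $-ab$, and it vanishes when $|a|,|b|\le\eta/2$. For $|a|,|b|\le2$,

$$|\psi|\le4,\qquad|\partial_1\psi|,|\partial_2\psi|\le2,\qquad|\partial_1\psi+b|\le\eta,\qquad|\partial_2\psi+a|\le\eta.\tag{13}$$

Since $0\le q''\le2$, the Hessian of $\psi$ has norm at most one almost everywhere.

For a task $t$ of level $j$, put $\pi_t=\phi\big((\frac12-A_t)_+^2\big)$ and

$$H_t=\big(\tfrac12-\eta\big)\sum_{k=1}^{k_j}w_k\,\psi(a_{t,k-1},a_{t,k})-\pi_t\,a_{t,0}.$$

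The objective is

$$F(\mathbf x)=\frac12\sum_{i=1}^B\tau_ix_i+s\,\Phi,\qquad\Phi=\sum_{t=1}^T\big(\chi_{\omega(t)}H_t-\chi_{\langle t-1\rangle}\,a_{t,0}\big).\tag{14}$$

The *carry term* $\chi_{\langle t-1\rangle}a_{t,0}$ starts chain $t$ when the counter reads $t-1$. The term $\pi_ta_{t,0}$ starts it when its own top stage is partly on, which excludes ambiguous digits.

### 4.2. Properties of the construction

We first verify the curvature bound.

**Lemma 3.** *For every choice of keys, $F$ satisfies Assumption 1 with $\Gamma=1$.*

*Proof.* The function $F$ is piecewise polynomial with a locally Lipschitz gradient. It suffices to show $|\mathbf h^T\nabla^2F\,\mathbf h|\le\|\mathbf h\|_\tau^2$ almost everywhere on $\mathcal X$. Primes on functions of $\mathbf x$ denote derivatives along $\mathbf h$. Put

$$Z_{j,r}^2=\frac1s\sum_kw_k\|\mathbf h_{j,r,k}\|^2,\qquad Z_j^2=\sum_rZ_{j,r}^2,\qquad Z^2=\sum_jZ_j^2.$$

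We must prove $|\Phi''|\le Z^2$. For a task with register $(j,r)$, we have $\sum_kw_k(a_{t,k}')^2\le Z_{j,r}^2$.

*Selectors.* Let $U$ be a sum of squared positive parts of affine functions whose squared slopes sum to at most $Y^2$. Where $U\le\frac15$, we have $|U'|\le Y$ and $|U''|\le2Y^2$. Consequently,

$$|(\phi\circ U)'|\le10Y,\qquad|(\phi\circ U)''|\le70Y^2.\tag{15}$$

Each register appears at most once in $U_\omega$. For $|\omega|=j-1$ we may therefore take $Y^2=Y_j^2:=\sum_{i<j}Z_i^2/W_i$. Summing a geometric series gives

$$\sum_{j=1}^{n+1}W_jY_j^2\le2Z^2/M.\tag{16}$$

*Chains.* We have $\sum_{k\le k_j}w_k\le2W_j/\eta$. By (11), (13) and (15), we also have $|\partial H_t/\partial a_{t,k}|\le3w_k$. Hence

$$|H_t|\le4W_j/\eta,\qquad|H_t'|\le5\sqrt{W_j/\eta}\;Z_{j,r}.\tag{17}$$

Next use $(\frac12-\eta)(w_k+w_{k+1})\le(1-\frac32\eta)w_k$, and apply (15) to $\pi_t$ with $Y=Z_{j,r}/\sqrt M$. This gives

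$$|H_t''|\le\Big(1-\frac32\eta+\frac{20}{\sqrt M}+\frac{140}{M}\Big)Z_{j,r}^2\le(1-\eta)Z_{j,r}^2.$$

*Summation.* By (S), at most one context per level contributes near a given point. By the product rule, the $m$ chain terms of level $j$ contribute to $|\Phi''|$ at most

$$(1-\eta)Z_j^2+100\sqrt{mW_j/\eta}\;Y_jZ_j+280\,(mW_j/\eta)\,Y_j^2.$$

Likewise at most one carry term contributes, and it adds at most $20Y_{n+1}Z+140Y_{n+1}^2$.

Let $\mu=\sqrt{2m/(\eta M)}$, so that $\mu\le\eta/700$ by (11). The Cauchy–Schwarz inequality and (16) give

$$|\Phi''|\le(1-\eta+120\mu+420\mu^2)Z^2\le Z^2.\qquad∎$$

To treat (3) and the step length in (2) together, call $\mathbf x\in\mathcal X$ *weakly stationary* if, for all $i$,

$$\partial_iF(\mathbf x)>\varepsilon\tau_i\ \Rightarrow\ x_i\le\eta,\qquad\partial_iF(\mathbf x)<-\varepsilon\tau_i\ \Rightarrow\ x_i\ge2-\eta.\tag{18}$$

Every $\varepsilon$-stationary point is weakly stationary. When $\varepsilon=\eta=1/20$, so is every point with $\max_i|\hat x_i-x_i|\le1/20$. The next lemma shows that at any such point the counter has finished.

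**Lemma 4.** *Every weakly stationary point satisfies $A_T\ge3/2$.*

*Proof.* We first prove the following claim.

> If $t=[\omega r]$ with $r\ge1$, $U_\omega=0$ and $\pi_t+\chi_{\langle t-1\rangle}\ge1$, then $A_t\ge3/2$.

Let $(j,r)$ be the register of $t$, and regard $\Phi$ as a function of the statistics. Consider another task $[\omega'r]$ with the same register. Every term involving its statistics carries a selector whose word begins with $\omega'$. Since $\chi_\omega=1$, these terms vanish locally by (S).

Write $a_k=a_{t,k}$ and $J_k=w_k^{-1}\partial\Phi/\partial a_k$. For a coordinate $i$ in stage $k$ of this register,

$$\frac{\partial_iF}{\tau_i}=\begin{cases}\frac12+(1-\eta)J_k,&i\in S_t,\\[2pt]\frac12-\eta J_k,&i\notin S_t.\end{cases}\tag{19}$$

Differentiating (14) gives

$$\begin{aligned}J_k={}&\big(\tfrac12-\eta\big)\Big[\mathbb 1_{\{k>0\}}\partial_2\psi(a_{k-1},a_k)+\mathbb 1_{\{k<k_j\}}(1+\eta)\,\partial_1\psi(a_k,a_{k+1})\Big]\\&-\mathbb 1_{\{k=0\}}\big(\pi_t+\chi_{\langle t-1\rangle}\big)+\mathbb 1_{\{k=k_j\}}E.\end{aligned}\tag{20}$$

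Here $E$ collects the terms in which $\pi_t$ or a selector is differentiated with respect to $A_t$. By (S), (15) and (17),

$$|E|\le\frac{10}{W_j}\Big(2+2+\sum_{j<j'\le n}\frac{4mW_{j'}}{\eta}\Big)\le\frac{40}{M}+\frac{80m}{\eta M}\le\eta.$$

It follows that $|J_k|\le3$. Since $\frac12-3\eta>\varepsilon$, (18) and (19) force every coordinate off $S_t$ to be at most $\eta$. Therefore $a_k\ge-\eta$ for all $k$. By (13), the term containing $\partial_1\psi$ then contributes at most $\eta$ to $J_k$.

Call stage $k$ *full* if $a_k\ge2-4\eta$. If $J_k\le-1+6\eta$, then the ratio (19) is at most $-\frac12+7\eta<-\varepsilon$ on $S_t$. All coordinates on $S_t$ are then at least $2-\eta$, and the stage is full.

By hypothesis $J_0\le-1+\eta$, so stage $0$ is full. Suppose stage $k-1$ is full. Only one of $E$ and the $\partial_1\psi$ term occurs in $J_k$, so

$$J_k\le\big(\tfrac12-\eta\big)(-2+5\eta)+\eta\le-1+6\eta.$$

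Thus stage $k$ is full. By induction $A_t\ge2-4\eta\ge3/2$, which proves the claim.

We now read off the counter, starting from the empty word. Suppose that $U_\omega=0$ and $|\omega|<n$. If $A_{[\omega r]}\ge\frac12$, then $\pi_{[\omega r]}=1$, and the claim gives $A_{[\omega r]}\ge\frac32$. So each of these $m$ statistics is either below $\frac12$ or at least $\frac32$.

Append to $\omega$ the largest $r$ of the second kind, or $0$ if there is none. The longer word again has $U=0$. After $n$ steps we obtain $t\in\{0,\dots,T\}$ with $U_{\langle t\rangle}=0$.

Suppose $t<T$, and write $t+1=[\omega r]$ with $r\ge1$. The word $\langle t\rangle$ begins with $\omega$ and $r-1$, so $U_\omega=0$ and $A_{t+1}\le\frac12$. But $\chi_{\langle t\rangle}=1$, so the claim gives $A_{t+1}\ge\frac32$, a contradiction. Hence $t=T$, and $U_{\langle T\rangle}=0$ gives $A_T\ge\frac32$. ∎

It remains to show that the keys are revealed one at a time. Say that $\mathbf x$ *detects* task $t$ if $|a_{t,k}|\ge\eta/2$ for some $k$. Let $F_t$ be obtained from $F$ by replacing $\mathbf u_{t'}$ with zero for all $t'>t$. This function depends only on $S_1,\dots,S_t$.

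**Lemma 5.** *Let $t\ge1$. If $\mathbf x$ detects none of the tasks $t,\dots,T$, then $F=F_t$ near $\mathbf x$.*

*Proof.* The hypothesis persists in a neighborhood of $\mathbf x$. We compare the terms of (14) there.

For $t'>t$, we have $H_{t'}=0$ in both functions, because all its $\psi$ terms vanish and $(\frac12-\frac\eta2)^2>\frac15$. Also $\chi_{\langle t'-1\rangle}=0$ in both, because $U_{\langle t'-1\rangle}\ge(\frac32-A_{t'-1})_+^2>\frac15$.

The terms with $t'\le t$ involve tasks beyond $t$ only through expressions $(A-\frac12)_+^2$. These vanish in both functions. ∎

Combining the three lemmas gives the lower bound.

**Theorem 2.** *Fix $\varepsilon\in(0,\frac12)$ and $\alpha\in(0,1)$. There are constants $M>1$ and $C$ such that the following holds for every $n\ge2$. There exist $B\le Cn^3$ scalar blocks, weights of spread $\kappa=M^n$, and a distribution over functions satisfying Assumption 1 with $\Gamma=1$, on which every local algorithm using at most $\kappa^{1-\alpha}$ rounds returns an $\varepsilon$-stationary point with probability at most $1/\kappa$.*

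*The same conclusion holds for the task of finding a point with $\max_i|\hat x_i-x_i|\le1/20$.*

*Proof.* Choose

$$m=\big\lceil(2\cdot10^6/\eta^3)^{1/\alpha}\big\rceil,\qquad s=\big\lceil8\eta^{-2}\ln\big(2\kappa^4(n\ell+1)\big)\big\rceil.$$

Minimality of $\ell$ gives $M\le2\cdot10^6m/\eta^3$, so $M^{1-\alpha}\le m$. Hence

$$\kappa^{1-\alpha}\le m^n\le T-1<\kappa.$$

Since $s=O(n)$, (12) gives $B=O(n^3)$.

Fix the algorithm's random seed. We may assume that it uses $T-1$ rounds, and we regard its output as round $T$. Consider the auxiliary run in which round $t$ is answered using $F_t$. The points of round $t$ in this run are independent of $S_t,\dots,S_T$.

At a fixed point, $a_{t',k}$ is an average of $s$ independent centered variables, each ranging over an interval of length at most two. Hoeffding's inequality gives

$$\Pr\big(|a_{t',k}|\ge\eta/2\big)\le2e^{-s\eta^2/8}.$$

Take a union bound over rounds, points, tasks and stages. The probability that a point of some round $t$ detects a task $t'\ge t$ is at most $2\kappa^3(n\ell+1)e^{-s\eta^2/8}\le1/\kappa$.

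Outside this event, Lemma 5 and induction on $t$ show that the true run coincides with the auxiliary run. Its output does not detect task $T$, so by Lemma 4 it is not weakly stationary. Lemma 3 supplies Assumption 1, and averaging over the seed proves the first statement. For the second, take $\varepsilon=\eta=1/20$. ∎

Theorem 2 covers DSSC with any step sizes, any block selection rule, and any surrogate built from local information. It also shows that as many as $\kappa$ parallel processors cannot reduce the exponent of $\kappa$.

## 5. CONCLUSIONS

We determined when the spread of the proximal weights affects the cost of blockwise stationarity. Consider problems with $\Gamma=1$ and $B=O(\log^3\kappa)$ blocks. For fixed $\varepsilon>1/2$, the query complexity is polylogarithmic in $\kappa$. For fixed $\varepsilon<1/2$, it is at most $\kappa^{1+o(1)}$, and no smaller exponent is possible. In particular, no local method can drive the steps (2) below $1/20$ at a cost that is polynomial in $B$ and independent of the weights.

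Several questions remain open. We do not treat the value $\varepsilon=1/2$ itself, and we have not optimized the polynomial in Theorem 1. For the step-length criterion, which is weaker than (3), our results place the transition only between $1/20$ and $1/2$. Finally, Theorem 2 concerns oracle access, so it leaves open whether explicit quadratic objectives such as the non-convex lasso admit a smaller threshold.
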